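\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Sharp sequence-length thresholds for Bayesian phylogenetic tree reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the number of sites $k$ that the Bayesian posterior needs to identify an $n$-leaf phylogenetic tree drawn from either of two standard priors.
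Under the Kingman coalescent, the ranked topology is recovered if and only if $k/n^5\to\infty$.
Under the uniform prior with exponential branch lengths there is a phase transition.
If $\alpha$ is the mean branch length times the spectral gap of the substitution model, then the threshold is $n^2$, $n^2(\log n)^2$ or $n^{2\alpha}\log n$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.
These results hold for every reversible substitution model, and the lower bounds apply to every method.
The previous guarantee for these priors required $\log k$ to be at least of order $n^2$.
We also find the exact contraction rates for branch lengths.
Finally, for two alleles and $\alpha>1$, we exhibit a range of sequence lengths in which the posterior identifies the topology and maximum likelihood does not.
\end{abstract}

\section{Introduction}

Bayesian methods are among the most common ways to infer the ancestral tree of a sample of DNA sequences.
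Packages such as \texttt{MrBayes} \citep{ronquist} and \texttt{BEAST} \citep{suchard} combine a prior on trees with $n$ leaves with a Markov model for $k$ aligned sites, and report posterior probabilities of topologies.
Two standard priors are the coalescent of \citet{kingman} on rooted, ultrametric trees, and the uniform law on unrooted topologies with independent exponential branch lengths.

We ask how large $k$ must be, in terms of $n$, for the posterior to settle on the true tree.
For fixed $n$, \citet{steel13} proved that it eventually does so.
\citet{kkk} allowed $n$ to grow without bounding the branch lengths, and proved that under both priors the posterior contracts in Hellinger distance when $\log k$ is at least of order $n^2$.
They left two problems open.
Their simulations suggested that far fewer sites are enough, and their rates concern the distribution of a site rather than the tree itself.

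Sequence-length requirements have been studied in depth for branch lengths bounded away from zero and infinity \citep{essw,mossel,rochsly}, but trees drawn from these priors obey no such bounds.
The cost of one short branch was found by \citet{ss02}, and that of a short branch beside a long one by \citet{martyn}.
The algorithm of \citet{dmr} accepts arbitrary branch lengths.
Its guarantee for the whole tree asks that distances up to twice the depth of the tree be known to within the shortest branch length, which under the uniform prior takes about $n^{2+4\alpha}$ sites, with $\alpha$ as below.
For the coalescent with infinitely many sites, \citet{hayman} gave recursions for the probability that every internal branch carries a mutation.
That event determines the clades, but not their order in time.

We solve both problems of \citet{kkk} for trees drawn from the prior, with matching upper and lower bounds.
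Under the Kingman prior, the posterior recovers the ranked topology exactly when $k/n^5\to\infty$.
Under the uniform prior, let $\lambda$ be the rate of the branch lengths, $\gamma$ the spectral gap of the substitution model, and $\alpha=\gamma/\lambda$.
The posterior recovers the topology exactly when $k/k_n^*\to\infty$, where
\begin{equation}\label{kstar}
k_n^*:=\begin{cases} n^2, & \alpha<1,\\ n^2(\log n)^2, & \alpha=1,\\ n^{2\alpha}\log n, & \alpha>1.\end{cases}
\end{equation}
Below these thresholds every method fails.
The contraction rates for the length parameters, in the supremum norm, are $k^{-1/2}$ and $(n\log n)^{\alpha}k^{-1/2}$ respectively.

When $\alpha>1$, the topology is thus learned before the branch lengths are.
Between the two thresholds there are wrong trees whose data are indistinguishable from those of the true tree, so no argument based on Hellinger contraction can reach \eqref{kstar}.
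The posterior rejects these trees because each needs an improbable coincidence among its branch lengths.
This mechanism is known as a source of long-branch attraction bias \citep{kt09,susko}.
Here it is beneficial, and we prove for two alleles that maximum likelihood fails in the same range.

Section \ref{sec:prelim} sets out the model and three lemmas.
Section \ref{sec:general} gives an error bound for an arbitrary prior on binary trees.
Section \ref{sec:examples} contains the thresholds, the rates and the comparison with maximum likelihood, and Section \ref{sec:discussion} is a discussion.
All proofs are in Sections \ref{sec:proofs} and \ref{sec:lemmas}.

\section{Preliminaries}\label{sec:prelim}

Limits are taken as $n\to\infty$, with $k=k_n\ge2$.
The positive constants $c$ and $C$ depend only on the substitution model and on $\lambda$, and may change from line to line.

\subsection{Posterior consistency for a random tree}

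Let $\Pi$ be a prior on trees $\theta=(T,\bfx)$ with topology $T$ and length parameters $\bfx$, and let $P_\theta$ be the law of the $k$ sites $\bfa=(\bfa_1,\dots,\bfa_k)$.
Under $\bbP$ we draw $\theta_0\sim\Pi$, then $\bfa\sim P_{\theta_0}$, and then $\theta_1\sim\Pi(\cdot\mid\bfa)$.
The posterior \emph{recovers the topology} if $\Pi(T_0\mid\bfa)\to1$ in probability, that is, if $\bbP(T_1\ne T_0)\to0$.
By Markov's inequality, this amounts to frequentist consistency, uniformly over $\theta_0$ outside a set of vanishing prior mass.
Some exceptional set is unavoidable, since a branch can be arbitrarily short.

We call $\eps_n$ the \emph{exact rate} for a distance $d$ if, for every $M_n\to\infty$ and every estimator $\hat\theta$,
\[
\bbP(d(\theta_1,\theta_0)>M_n\eps_n)\to0\quad\text{and}\quad\bbP(d(\hat\theta,\theta_0)\le\eps_n/M_n)\to0.
\]
Estimators may be randomized, so $\theta_1$ is one of them.
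The pairs $(\theta_0,\bfa)$ and $(\theta_1,\bfa)$ have the same law.
Hence, as in \citet{cover},
\begin{equation}\label{exchange}
\bbP(T_1\ne T_0)\le2\,\bbP(\hat T\ne T_0)
\end{equation}
for every estimator $\hat T$.
For the same reason, once the topology is recovered, the posterior contracts at any rate attained by an estimator that is told $T_0$.

Our lower bounds use the next lemma, in which $\TV$ is the total variation distance.

\begin{lem}\label{lem:lower}
\begin{enumerate}[(i)]
\item Let $\theta_0$ be uniform on $2^N$ trees with distinct topologies, indexed by $\{0,1\}^N$.
If $\TV(P_\theta,P_{\theta'})\le v$ whenever the indices differ in one coordinate, then $\bbP(\hat T=T_0)\le1/(N+1)+v$ for every estimator.
\item Let $\theta_0$ be determined by a real variable $u$ with density at most $B$.
If $\TV(P_\theta,P_{\theta'})\le v$ for any two possible trees, then $\bbP(|\hat u-u|\le w)\le2Bw+v$ for every estimator.
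\end{enumerate}
\end{lem}

\subsection{Trees and their quartets}

Consider an unrooted binary tree with $n\ge4$ labeled leaves, branch lengths $x_e>0$ and path distances $d_{ij}$.
Removing a branch splits the leaves into two \emph{sides}.
The \emph{representative} $y(A)$ of a side $A$ is its leaf nearest to that branch, with ties broken by label.
For sides $A'\subset A$,
\begin{equation}\label{hereditary}
y(A)\in A'\quad\Longrightarrow\quad y(A')=y(A).
\end{equation}
An internal branch $e$ meets four other branches, and the sides which they cut off from $e$ are its \emph{corners}.
The representatives of the corners form the \emph{short quartet} $q_e$, a notion due to \citet{essw}.

We need one further kind of quartet.
Let $e$ and $f$ be adjacent internal branches, and let $A$ be the side of $e$ on which $f$ lies.
Then $A$ is the union of three corners of $f$, and $q_e$ misses exactly one of them.
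Let $q_{e,f}$ consist of the representative of that corner, the leaf $y(A)$, and the two leaves of $q_e$ outside $A$.

Any quartet $q$ spans a middle path of length $x$ and four pendant paths of lengths $D_1\le D_2\le D_3\le D_4$.
Define
\begin{align*}
V(q)&:=D_1+D_2+D_3+D_4, & \sigma(q)&:=(x\wedge1)e^{-V(q)},\\
U(q)&:=D_4+\tfrac34(D_1+D_2+D_3+x), & \tau(q)&:=(x\wedge1)e^{-U(q)}.
\end{align*}
The essential feature of $U$ is that only one length has full weight.

The next lemma extends to multifurcating trees the fact that short quartets determine a tree \citep{essw}.
A \emph{child} of a side $A$ is a maximal side strictly contained in $A$.

\begin{lem}\label{lem:refine}
Let $\bar T$ be a tree with internal degrees at least three, with leaves $y(A)\in A$ satisfying \eqref{hereditary}.
Let $T'$ be a binary tree on the same leaves.
Suppose that, for each internal branch of $\bar T$ with sides $A$ and $B$, the tree $T'$ displays $y(A)y(A')\,|\,y(B)y(B')$ for all children $A'\not\ni y(A)$ of $A$ and $B'\not\ni y(B)$ of $B$.
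Then every side of $\bar T$ is a side of $T'$.
\end{lem}

\subsection{The substitution model}

Sites evolve independently along the tree under an irreducible rate matrix $\bfQ$ on a finite set of at least two alleles, started from its stationary law $r$.
Write $S_t=\exp(t\bfQ)$, and $a_j^{(i)}$ for the allele of leaf $i$ at site $j$.

For unrooted trees we assume that $\bfQ$ is reversible, and we scale time so that its spectral gap is one.
The entries of $S_t$ are then at least $c$ for $t\ge1$, and
\begin{equation}\label{mixing}
|S_t(a,b)-r(b)|+|\partial_tS_t(a,b)|\le Ce^{-t}.
\end{equation}
As in \citet{roch10}, take $\phi$ with $\bfQ\phi=-\phi$ and $\sum_ar(a)\phi(a)^2=1$.
The product $\phi(a^{(i)})\phi(a^{(j)})$ at one site is bounded and has mean $\rho_{ij}:=e^{-d_{ij}}$.

If the ratio of two single-site laws lies in $[1-w,1+w]$, then their $\chi^2$-divergence is at most $w^2$.
The laws of $k$ sites therefore satisfy
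\begin{equation}\label{ratio}
\KL\le kw^2,\qquad\TV\le w\sqrt k.
\end{equation}

\begin{lem}\label{lem:quartet}
Let $q$ and $q'$ be weighted binary trees on the same four leaves, with correlations $\rho$ and $\rho'$, and let $\eta=\max_{i\ne j}|\rho_{ij}-\rho'_{ij}|$.
They have the same topology if either
\begin{enumerate}[(i)]
\item $\sigma(q)>8\eta$, or
\item $\eta\le(\xi+\xi')\delta$, $\tau(q)\ge100\xi^2\delta$ and $\tau(q')\ge100\xi'^2\delta$ for some $\delta>0$ and $\xi,\xi'\ge1$.
\end{enumerate}
\end{lem}

Part (i) is the usual four-point test.
Part (ii) makes an assumption on both trees, and in return it applies when the distance between the two most remote leaves cannot be estimated at all.
We can afford that assumption because $\theta_1$, like $\theta_0$, has law $\Pi$.

\section{A recovery theorem for posteriors on trees}\label{sec:general}

For an unrooted binary tree $\theta$, let $\Delta(\theta)$ be the least of the following numbers, where $e$ and $f$ range over distinct internal branches:
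\begin{enumerate}[(a)]
\item $\exp(-U(q_e))$ for every $e$;
\item $\max\{\sigma(q_f),\sigma(q_e)\}$ for $e$ and $f$ adjacent or joined by a single branch;
\item $\max\{\sigma(q_f),\sigma(q_{e,f})\}$ for $e$ and $f$ adjacent.
\end{enumerate}

\begin{thm}\label{thm:general}
There is a constant $K$, depending only on the reversible matrix $\bfQ$, such that for all $n\ge4$, $k\ge2$ and every prior $\Pi$ on unrooted binary trees,
\begin{equation}\label{general}
\bbP(T_1\ne T_0)\le K\int\Big[\min\big\{1,n^2e^{-k\Delta(\theta)^2/K}\big\}+\sum_{e\ \mathrm{internal}}e^{-\sqrt k\,\tau(q_e)/K}\Big]\Pi(\rmd\theta).
\end{equation}
\end{thm}

The first term confines the posterior to trees that differ from the truth by isolated nearest-neighbor interchanges.
It requires $k\Delta^2$ to be large compared with $\log n$, but one weak quartet does not make (b) or (c) small.
The second term resolves the isolated branches, and involves no logarithm.

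\section{Examples}\label{sec:examples}

We say that recovery is \emph{impossible below} $\kappa_n$ if, for every estimator, $\liminf\bbP(\hat T\ne T_0)>0$ when $k/\kappa_n$ is bounded, and $\bbP(\hat T\ne T_0)\to1$ when $k/\kappa_n\to0$.

\subsection{Kingman coalescent prior}

Here $T$ is a ranked topology, which records the mergers and their order.
Under the prior, $T$ is uniform and independent of the holding times $x_i\sim\operatorname{Exp}(\binom{i+1}2)$, $1\le i\le n-1$, which are themselves independent.
Node $i$ reduces $i+1$ lineages to $i$, and has height $h_i=x_i+\dots+x_{n-1}$.
Ultrametricity lets us work from \eqref{exchange} directly.

\begin{thm}\label{thm:kingman}
Let $\Pi$ be the Kingman prior and let $\bfQ$ be irreducible, not necessarily reversible.
\begin{enumerate}[(i)]
\item The posterior recovers the ranked topology if $k/n^5\to\infty$.
\item Recovery is impossible below $n^5$.
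\item If $k/n^5\to\infty$, then $k^{-1/2}$ is the exact rate for $\max_i|x_i-x_{0,i}|$.
\end{enumerate}
\end{thm}

The exponent arises because a typical height is estimated to within $(nk)^{-1/2}$, while the closest two heights differ by about $n^{-3}$.

\subsection{Uniform prior}

Let $T$ be uniform on unrooted binary topologies, with independent $\operatorname{Exp}(\lambda)$ branch lengths.
If $\bfQ$ has spectral gap $\gamma$, then after our scaling of time the lengths have mean $\alpha=\gamma/\lambda$.
Put
\[
\Lambda:=\begin{cases}nk^{-1/2},&\alpha<1,\\ nk^{-1/2}\log k,&\alpha=1,\\ n(k^{-1}\log n)^{1/(2\alpha)},&\alpha>1.\end{cases}
\]
With $k_n^*$ as in \eqref{kstar}, $\Lambda\to0$ if and only if $k/k_n^*\to\infty$, and $\Lambda\to\infty$ if and only if $k/k_n^*\to0$.
Let $\|\theta-\theta'\|_\infty$ be the largest difference between the lengths that two trees give to the same split, an absent split having length zero.

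\begin{thm}\label{thm:uniform}
Let $\Pi$ be the uniform prior and let $\bfQ$ be reversible.
\begin{enumerate}[(i)]
\item For all $n\ge4$ and $k\ge2$, $\bbP(T_1\ne T_0)\le C\Lambda$.
Thus the posterior recovers the topology if $k/k_n^*\to\infty$.
\item Recovery is impossible below $k_n^*$.
\item Let $\eps_n=(n\log n)^\alpha/\sqrt k$.
If $\eps_n\to0$ and $k/n^2\to\infty$, then $\eps_n$ is the exact rate for $\|\theta-\theta_0\|_\infty$.
For any $k$, every estimator satisfies $\bbP(\|\hat\theta-\theta_0\|_\infty\le(\eps_n\wedge1)/M_n)\to0$ whenever $M_n\to\infty$.
\end{enumerate}
\end{thm}

Hence the posterior is jointly consistent for the topology and the branch lengths if and only if $k/\max\{n^2,(n\log n)^{2\alpha}\}\to\infty$.
For two alleles with symmetric mutation rate $\mu$, the transition occurs at $\mu=\lambda/2$.
For the Jukes--Cantor model it occurs at a mean branch length of $3/4$ substitutions per site.

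\begin{rmk}\label{rmk:tests}
The proof also shows that if $k=o((n\log n)^{2\alpha})$, then with probability tending to one there is a tree $\theta'$ with $T'\ne T_0$ and $\TV(P_{\theta'},P_{\theta_0})=o(1)$.
For $\alpha>1$ this is compatible with $k/k_n^*\to\infty$.
\end{rmk}

\subsection{Comparison with maximum likelihood}

Let $L(T)$ be the supremum of the likelihood over the branch lengths of $T$.

\begin{thm}\label{thm:ml}
Take the symmetric two-allele model and the uniform prior with $\alpha>1$.
If $n^{2\alpha}\le k=o((n\log n)^{2\alpha})$, then the number of topologies with $L(T)\ge L(T_0)$ tends to infinity in probability.
In particular, maximum likelihood with ties broken uniformly returns $T_0$ with probability tending to zero.
\end{thm}

For $n^{2\alpha}\log n\ll k\ll(n\log n)^{2\alpha}$, maximum likelihood therefore gives a wrong or unresolved answer, while the posterior support of the true topology tends to one.

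\subsection{Infinite-leaf trees}

\citet{kkk} fix an infinite-leaf tree and generate data from its restrictions $\theta_0|_n$.
For the Kingman prior, $\theta_0|_{n+1}$ arises from $\theta_0|_n$ by splitting a uniformly chosen leaf and lengthening all external branches by $x_n$.
For the uniform prior, a new branch is inserted at a uniformly chosen end of a uniformly chosen branch, and leaf $n+1$ hangs from the new node; both new lengths are independent and $\operatorname{Exp}(\lambda)$.
Up to leaf labels, which do not affect posterior support, $\theta_0|_n$ follows the prior.

\begin{cor}\label{cor:infinite}
Let $\delta>0$.
Suppose $k\ge n^{5+\delta}$ for the Kingman prior, or $k\ge n^{2\max\{1,\alpha\}+\delta}$ for the uniform prior.
Then for almost every infinite-leaf tree, $\Pi(T_0|_n\mid\bfa)\to1$ almost surely, however the data are coupled across $n$.
\end{cor}

By Theorems \ref{thm:kingman} and \ref{thm:uniform}, neither statement holds with $\delta=0$.

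\section{Discussion}\label{sec:discussion}

For both priors a polynomial number of sites is enough, and the posterior attains the best possible order.
Under the uniform prior, the obstruction is the shortest internal branch when $\alpha<1$, and the longest branch when $\alpha>1$.
At $\alpha=1$, adjacent short and long branches contribute on every scale.
This transition comes from extreme branch lengths, whereas that of \citet{mossel} comes from the loss of information over many levels of a deep tree.

Recovering every split, or the order of every merger, is a demanding criterion.
Our lower bounds show that negligible support for the whole true tree is to be expected for large $n$, even with a correct model and exact computation.
They do not prevent most clades from being well supported.

We have assumed that $\bfQ$ is known and that the true tree is typical of the prior.
The advantage over maximum likelihood rests on the second assumption, and by Remark \ref{rmk:tests} it cannot hold for all trees at once.
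We leave open the thresholds under a misspecified prior, and the limit law of the posterior support at the threshold.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:general}}

Let $\tilde\rho_{ij}$ and $\hat\rho_{ij}$ be the averages of $\phi(a^{(i)})\phi(a^{(j)})$ over the first $\lfloor k/2\rfloor$ sites and over the remaining sites.
For a nonempty proper set of leaves $A$, let $\tilde y(A)$ be the $y\in A$ maximizing $\max_{z\notin A}\tilde\rho_{yz}$, with ties broken by label.
For an internal branch $e$ of a tree $\theta$, let $\tilde q_e$ consist of the leaves $\tilde y(A)$ of its four corners.
Put
\[
\zeta(\theta):=\max_{i\ne j}|\tilde\rho_{ij}-\rho_{ij}|,\qquad
\xi_e(\theta):=1\vee\sqrt k\max_{i\ne j\in\tilde q_e}|\hat\rho_{ij}-\rho_{ij}|.
\]
Call $\theta$ \emph{regular} if $16\zeta(\theta)<\Delta(\theta)$, and $200\xi_e^2\le\sqrt k\,\tau(q_e)$ for every internal $e$.
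Hoeffding's inequality, applied to $\xi_e$ conditionally on the first half of the data, gives
\begin{equation}\label{hoeffding}
P_\theta(\zeta\ge t)\le n^2e^{-ckt^2},\qquad P_\theta(\xi_e\ge t)\le Ce^{-ct^2}.
\end{equation}
The probability that $\theta_0$ is not regular is thus bounded by an expression of the form \eqref{general}, and the same holds for $\theta_1$.
It remains to show that two regular trees $\theta$ and $\theta'$ have the same topology.

We first compare $\tilde q_e$ with $q_e$ in any tree with $16\zeta<\Delta$.
Each leaf of $q_e$ is within distance $D_4+\min\{D_3,D_1+x\}\le U(q_e)$ of another.
So for a corner $A$, the largest $\rho_{yz}$ with $y\in A$ and $z\notin A$ exceeds $16\zeta$, and $\tilde y(A)$ attains at least $7/8$ of it.
All paths leaving $A$ pass through one end of $e$.
Therefore
\begin{equation}\label{pilot}
\text{each pendant length of $\tilde q_e$ exceeds that of $q_e$ by at most $\log(8/7)$.}
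\end{equation}
In particular, $\tau(\tilde q_e)\ge(7/8)^{13/4}\tau(q_e)\ge\tau(q_e)/2$.

Now suppose, by symmetry, that $\zeta:=\zeta(\theta)\ge\zeta(\theta')$, so that $|\rho_{ij}-\rho'_{ij}|\le2\zeta$.
Call an internal branch $f$ of $\theta$ \emph{weak} if $\sigma(q_f)\le16\zeta$, and contract the weak branches to obtain $\bar T$.
By (b), no two weak branches are adjacent, and every other branch meets at most one of them.
With the representatives of $\theta$, the quartets that Lemma \ref{lem:refine} requires for a branch $e$ of $\bar T$ are $q_e$ and, if $e$ meets a weak branch $f$, also $q_{e,f}$.
Both have $\sigma>16\zeta$, the second by (c).
Lemmas \ref{lem:quartet}(i) and \ref{lem:refine} show that $T'$ refines $\bar T$.

If $T'\ne T$, the two trees resolve some degree-four node of $\bar T$ differently.
They then have branches $e$ and $e'$ with the same corners, paired in different ways.
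The quartets $\tilde q_e$ and $\tilde q_{e'}$ consist of the same four leaves, and Lemma \ref{lem:quartet}(ii) applies to them with $\delta=k^{-1/2}$, $\xi=\xi_e(\theta)$ and $\xi'=\xi_{e'}(\theta')$.
This is a contradiction.

\subsection{Proof of Theorem \ref{thm:kingman}}

Two leaves whose common ancestor has height $h$ differ at a site with probability
\[
p(h)=1-\sum_b\sum_ar(a)S_h(a,b)^2.
\]
The function $p$ is smooth and $p(0)=0$.
Its derivative is twice the sum of the Dirichlet forms of the functions $S_h(\cdot,b)$.
These are not constant, because $S_h$ is invertible, so $p'>0$ on $[0,\infty)$.
Write $\hat p$ for the observed proportion of differences between two leaves.

If two trees have the same unranked topology and branch lengths $\ell_e$ and $\ell'_e$, then
\begin{equation}\label{poisson}
\TV(P_\theta,P_{\theta'})^2\le Ck\sum_e\big(\sqrt{\ell_e}-\sqrt{\ell'_e}\big)^2\le Ck\sum_e(\ell_e-\ell'_e)^2/\ell_e.
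\end{equation}
Indeed, by uniformization the data are a randomized function of independent Poisson counts, one for each site and branch, with means proportional to the lengths.
The first bound is the Hellinger bound for these counts.

\paragraph{Part (i).}
Start from singletons, and repeatedly merge the two blocks whose least-labeled leaves have the smallest $\hat p$.
Suppose the first mistake occurs when there are $i+1$ blocks.
Then some pair of true blocks whose common ancestor is a node $j<i$ has a value of $\hat p$ no larger than that of the correct pair.
Let $N_{ij}$ count the pairs of these $i+1$ blocks with common ancestor $j$.
It is the product of the numbers of lineages below the two children of $j$.
Going towards the leaves, a uniformly chosen lineage splits at each step, so $\bbE N_{i+1,j}=\frac{i+3}{i+1}\bbE N_{ij}$.
As $N_{jj}=1$,
\[
\bbE N_{ij}=\frac{(i+1)(i+2)}{(j+1)(j+2)}\le(i/j)^2.
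\]

Fix $M$ and let $G=h_j-h_i$.
On $\{h_1\le M\}$, Chebyshev's inequality bounds the conditional probability of one wrong comparison by $\min\{1,C_M(h_i+G)/(kG^2)\}$.
The variables $N_{ij}$, $h_i$ and $G$ are independent.
Moreover $\bbE h_i\le2/i$, and $G$ stochastically dominates $Y/i^2$, where $Y\sim\operatorname{Gamma}(m,1)$ and $m=i-j$.
Put $\kappa=n^{3/2}/\sqrt k$.
By Jensen's inequality in $h_i$, the mean of the bound is at most
\[
\bbE\min\big\{1,C_M\kappa^2\big(Y^{-2}+(mY)^{-1}\big)\big\}.
\]
For $m=1$ this is at most $C_M\kappa$.
For $m\ge2$, the inequality $\min\{1,z\}\le z^{3/4}$ bounds it by $C_M\kappa^{3/2}m^{-3/2}$.
Since $\sum_{j<i}(i/j)^2(i-j)^{-3/2}\le C\sqrt i$, the procedure fails with probability at most
\[
2/M+C_M\big(n\kappa+(n\kappa)^{3/2}\big).
\]
Now $n\kappa\to0$ and $M$ is arbitrary, so \eqref{exchange} gives the claim.

\paragraph{Part (ii).}
Fix $s>0$ and $\eta\in(0,1/32)$, and let $m=\lfloor\eta n\rfloor$.
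Assign node $i$ to pair $\lfloor i/2\rfloor$.
A pair $j\in[n/8,n/4]$ is \emph{isolated} if no parent or child of its two nodes belongs to a pair $j'$ with $|j'-j|\le m$.
Node $i$ is the parent of a given node with probability at most $2/(i+1)$, so each pair is isolated with probability at least $1-C\eta$.
By Markov's inequality, there are at least $n/20$ isolated pairs with probability at least $1-C\eta$.

An isolated pair is \emph{flippable} if $x_{2j}\le s/n^3$.
Given $T$, isolated pairs are flippable independently, each with probability at least $cs/n$.
Let $N$ be their number.
Exchanging the heights of the two nodes of a flippable pair changes the ranked topology, but preserves $\bfx$, the prior density and the set of flippable pairs.
So $\theta_0$ is conditionally uniform on a class of $2^N$ trees.

Let $\calE$ be the event that every $2m$ consecutive holding times sum to at least $m/n^2$.
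It is a union of classes, and $\bbP(\calE)\to1$ by a Chernoff bound.
On $\calE$, one exchange alters six branches of length at least $m/n^2$, each by at most $s/n^3$.
By \eqref{poisson}, Lemma \ref{lem:lower}(i) applies with $v=Cs\sqrt{k/(\eta n^5)}$.

If $k/n^5$ is bounded, choose $\eta$ so small that $\liminf\bbP(N\ge1)>0$ for every $s$, and then $s$ so small that $v\le1/4$.
The error probability is at least $\bbP(N\ge1,\calE)/4$.
If $k/n^5\to0$, then $v\to0$, and we let $s\to\infty$ and $\eta\to0$ after $n\to\infty$.

\paragraph{Part (iii).}
Given $T_0$, take one pair of leaves with common ancestor $i$, and put $\hat h_i=p^{-1}(\hat p\wedge p(M))$.
On $\{h_1\le M\}$, the fourth moment of the binomial law gives
\[
\bbE[(\hat h_i-h_i)^4\mid\theta_0]\le C_M(h_i^2/k^2+h_i/k^3).
\]
Since $\sum_i\bbE h_i^2\le C$ and $\sum_i\bbE h_i\le C\log n$, the variables $\sqrt k\max_i|\hat h_i-h_i|$ are tight on this event.
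As $M$ is arbitrary, this proves the upper bound.

For the lower bound, divide $[\eta,\infty)$ into cells of length $\eta/\sqrt k$, where $\eta<1$.
On $\{x_1\ge\eta\}$, condition on all of $\theta_0$ except the position of $x_1$ in its cell.
By \eqref{poisson} and Lemma \ref{lem:lower}(ii), any estimator is within $1/(M_n\sqrt k)$ of $x_1$ with probability at most $\eta+C/(\eta M_n)+C\sqrt\eta$.
Let $n\to\infty$ and then $\eta\to0$.

\subsection{Proof of Theorem \ref{thm:uniform}}

We begin with two properties of uniform trees.
Throughout, $X$ is exponential with mean $\alpha$.

\begin{lem}\label{lem:shape}
\begin{enumerate}[(i)]
\item Take a uniform rooted binary tree on $m\ge1$ leaves with a stem above its root, and give its branches independent lengths distributed as $X$.
The distance $R$ from the top of the stem to the nearest leaf satisfies $\bbP(R>t)\le Ce^{-t/\alpha}$, uniformly in $m$.
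\item For $m\in\{2,3,4\}$, with probability tending to one, $T_0$ has at least $cn$ sides of size $m$, and they are disjoint.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $m=1$ we have $R=X$.
Otherwise $R=X+\min\{R',R''\}$, where $R'$ and $R''$ belong to subtrees that are independent and uniform given their leaf sets.
One of them is a single leaf with probability at least $1/2$: the probability is $m/(2m-3)$ for $m\ge3$.
So $R$ is dominated by $X$ plus a geometric sum of copies of $X$, and that sum is exponential with mean $2\alpha$.
This gives $\bbP(R>t)\le2e^{-t/(2\alpha)}$ for all $m$.
The minimum then has tail at most $4e^{-t/\alpha}$, so $R$ has tail at most $Ce^{-3t/(4\alpha)}$.
Repeating this, the minimum has tail at most $Ce^{-3t/(2\alpha)}$, and hence $\bbP(R>t)\le e^{-t/\alpha}\bbE e^{\min\{R',R''\}/\alpha}\le Ce^{-t/\alpha}$.

(ii) For $n\ge2m$, distinct sides of size $m$ are disjoint.
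A given $m$-set is a side with probability
\[
\frac{(2m-3)!!\,(2n-2m-3)!!}{(2n-5)!!}\sim(2m-3)!!\,(2n)^{1-m}.
\]
Two disjoint $m$-sets are both sides with probability $((2m-3)!!)^2(2n-4m-1)!!/(2n-5)!!$, which is asymptotic to the square of this.
Chebyshev's inequality completes the proof.
\end{proof}

Let $\psi(\eta)=\bbE\min\{1,\eta e^X\}$.
This function is increasing and concave, and $\psi(0)=0$.
As $\eta\to0$ it has order $\eta$, $\eta\log(1/\eta)$ or $\eta^{1/\alpha}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

\paragraph{Part (i).}
Consider a path of at most three internal branches, and condition on the leaf sets of the subtrees hanging from its nodes.
Let $Z$ list the lengths of the branches of the path and, for each subtree, the distance from the path to its nearest leaf.
There are at most nine entries.
They are independent, and by Lemma \ref{lem:shape} each has tail at most $Ce^{-t/\alpha}$.
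Put
\[
W:=\max_i\Big\{Z_i+\tfrac34\sum_{j\ne i}Z_j\Big\}.
\]
Conditioning on $(Z_j)_{j\ne i}$ for each $i$ gives $\bbP(W>t)\le Ce^{-t/\alpha}$.
A tree has $O(n)$ such paths, so a uniform bound on a conditional expectation, multiplied by $Cn$, bounds the expected sum over all paths.

For a single branch, $U(q_e)\le W$.
On $\{x_e\le1\}$ we have $U(q_e)\le U_0+1$, where $U_0=U(q_e)-\frac34x_e$ is independent of $x_e$.
Hence
\[
\bbP(\tau(q_e)\le\eta)\le C\,\bbE\min\{1,\eta e^{U_0}\}+\bbP(\eta e^W\ge1)\le C\psi(\eta).
\]
The second term of \eqref{general} therefore contributes at most
\begin{equation}\label{second}
Cn\int_0^\infty e^{-t}\psi(Kt/\sqrt k)\,\rmd t\le Cn\,\psi(k^{-1/2}).
\end{equation}

For the first term, we claim that each pair of quartets $q_f,q$ in (b) or (c) satisfies
\begin{equation}\label{pair}
V(q_f)+V(q)\le2W,
\end{equation}
where $W$ belongs to the path with end branches $e$ and $f$.
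It suffices to bound the left side by a combination of the $Z_i$ in which one coefficient is at most $2$ and the others are at most $3/2$.

Suppose first that $e$ and $f$ are adjacent.
Let $A_1\le A_2$ be the entries of $Z$ at the far end of $e$, let $E_1\le E_2$ be those at the far end of $f$, and let $B$ be the entry at their common node.
Then $V(q_f)=E_1+E_2+B+x_e+A_1$.
The left side of \eqref{pair} equals $(2A_1+A_2)+x_e$ plus
\[
\begin{cases}
2B+(2E_1+E_2)+x_f,&\text{for $q=q_e$},\\
2E_2+(2B+x_f+E_1),&\text{for $q=q_{e,f}$ with $B<x_f+E_1$},\\
2E_2+(2E_1+B),&\text{for $q=q_{e,f}$ with $B>x_f+E_1$}.
\end{cases}
\]
In each bracket the doubled variable is at most the sum of the others, so the bracket is at most $3/2$ times the sum of its variables.
This proves \eqref{pair} for adjacent branches.

If $e$ and $f$ are joined by a branch $g$, let $B'$ and $B$ be the entries at the nodes that $g$ shares with $e$ and with $f$.
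Then
\[
V(q_f)=E_1+E_2+B+x_g+\min\{B',x_e+A_1\}\le E_1+E_2+B+x_g+\tfrac12(B'+x_e+A_1).
\]
Adding the symmetric bound for $V(q_e)$ gives \eqref{pair}, with coefficient $2$ on $x_g$.

The middle path of $q$ contains $e$.
So if $\sigma(q_f)$ and $\sigma(q)$ are both at most $\eta$, then
\[
W+\tfrac12\log^+(1/x_e)+\tfrac12\log^+(1/x_f)\ge\log(1/\eta).
\]
Let $b=\min\{1/\alpha,3/2\}$.
In each sum defining $W$, combine each logarithm with the term in the same variable.
The term of full weight then has tail at most $Ce^{-bt}$.
The other terms are independent and have bounded exponential moments of order $b$, since $3b/4<1/\alpha$ and $b/2<1$.
The displayed event thus has probability at most $C\eta^b$, and the same bound covers (a).
It follows that $\Pi(\Delta\le\eta)\le Cn\eta^b$, and the first term of \eqref{general} contributes at most
\begin{equation}\label{first}
Cn\int_0^1\Big(\frac{K\log(n^2/t)}k\Big)^{b/2}\rmd t\le Cn\Big(\frac{\log n}k\Big)^{b/2}.
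\end{equation}
For $k\ge n$, both \eqref{second} and \eqref{first} are at most $C\Lambda$; note that $b>1$ when $\alpha<1$.
For $k<n$ we have $\Lambda\ge c$, and there is nothing to prove.

\paragraph{Part (ii) for $\alpha\le1$.}
Consider a side of size three, with leaves called $1,2,3$ in the order of their labels, and let $o$ be the root of its subtree.
In two of its three shapes, leaf $3$ hangs from the path between $o$ and leaf $1$, or from the path between $o$ and leaf $2$.
Let these paths have lengths $z_1$ and $z_2$.
Let $z_3$ be the length of the external branch of leaf $3$, and let $u\in(-z_1,z_2)$ be the signed distance of its attachment point from $o$.
The prior density is proportional to $e^{-(z_1+z_2+z_3)/\alpha}$, and does not depend on $u$.

Fix $\eta\in(0,1)$.
Call the side \emph{flippable} if it has one of these shapes, $z_1,z_2,z_3\ge2$, and $|u|\le\min\{1,\eta e^{z_3}/\sqrt k\}$.
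Given the sides of size three, they are flippable independently, each with probability at least $c\eta\psi(k^{-1/2})\ge c\eta\Lambda/n$.
Let $N$ be the number of flippable sides.
The map $u\mapsto-u$ changes the topology, and preserves the prior and the set of flippable sides.

We bound its effect as in \citet{martyn}.
For $u\ge0$, given the allele $a$ at $o$, the three leaves have law
\[
S_{z_1}(a,a^{(1)})\sum_{a'}S_u(a,a')S_{z_2-u}(a',a^{(2)})S_{z_3}(a',a^{(3)})\ge c.
\]
Replacing $S_{z_3}(a',a^{(3)})$ by $S_{z_3}(a,a^{(3)})$ gives the law at $u=0$.
Only terms with $a'\ne a$ change, so by \eqref{mixing} the difference is at most $C|u|e^{-z_3}\le C\eta/\sqrt k$.
The case $u<0$ is symmetric.
By \eqref{ratio}, Lemma \ref{lem:lower}(i) applies with $v=C\eta$.

If $k/k_n^*$ is bounded, then $\Lambda$ is bounded below and $\liminf\bbP(N\ge1)>0$; take $\eta$ with $v\le1/4$.
If $k/k_n^*\to0$, then $N\to\infty$ in probability for every $\eta$; let $\eta\to0$.

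\paragraph{Part (ii) for $\alpha>1$.}
Fix $s>0$ and let $t=\alpha\log(n/s)$.
The event $\calE$ that some external branch is longer than $t$ has probability tending to $1-e^{-s}$.
Define $\bbP^*$ by replacing the sequence of the least-labeled such leaf with independent draws from $r$.
By \eqref{mixing} and \eqref{ratio}, the divergence of $\bbP(\cdot\mid\calE)$ from $\bbP^*(\cdot\mid\calE)$ is at most $Cke^{-2t}$.

For a fixed leaf $i$, condition on the length of its external branch and on the weighted tree spanned by the other leaves.
The prior density depends only on total length, so the attachment point of $i$ is uniform with respect to length on that tree.
If the sequence of $i$ is replaced by noise, an estimator finds the correct branch with probability at most the ratio of the longest branch to the total length.
This ratio is independent of the external length of $i$, and has mean at most $C\log n/n$.
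Summing over $i$ gives $\bbP^*(\hat T=T_0,\calE)\le Cs\log n/n$.
So $\bbP^*(\hat T=T_0\mid\calE)\le n^{-1/2}$ for large $n$.

Fano's inequality, in the form $P(A)\log(1/P^*(A))\le\KL(P,P^*)+\log2$, now yields
\[
\bbP(\hat T=T_0\mid\calE)\le Cs^{2\alpha}k/k_n^*+o(1).
\]
Take $s$ small if $k/k_n^*$ is bounded, and let $s\to\infty$ after $n\to\infty$ if $k/k_n^*\to0$.

\paragraph{Part (iii), upper bound.}
The assumptions imply $k/k_n^*\to\infty$.
We may therefore use $T_0$, and by \eqref{hoeffding} and \eqref{first} we may assume \eqref{pilot}.
For an internal branch $e$ with $\tilde q_e=12|34$,
\[
2x_e=d_{13}+d_{24}-d_{12}-d_{34}=d_{14}+d_{23}-d_{12}-d_{34}.
\]
If leaf $1$ is itself a corner of $e$, then twice its external length is $d_{12}+d_{13}-d_{23}=d_{12}+d_{14}-d_{24}$.
Every leaf is a corner of some internal branch.
In each case, choose the formula whose smallest $\hat\rho_{ij}$ is larger, and substitute $-\log\hat\rho_{ij}$ for $d_{ij}$.

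Let $A_1\le A_2$ and $E_1\le E_2$ be the pendant lengths of $q_e$ at the two ends of $e$, and put
\[
R_e=\max\{A_1+A_2,\;E_1+E_2,\;x_e+A_1+E_2,\;x_e+A_2+E_1\}.
\]
By \eqref{pilot}, one of the two formulas uses only distances at most $R_e+1$.
So if $\xi_ee^{R_e}/\sqrt k$ is small enough, the chosen formula uses only correlations $\rho_{ij}\ge ce^{-R_e}$, and its error is at most $C\xi_ee^{R_e}/\sqrt k$.

Since $A_1\le(A_1+A_2)/2$ and $E_1\le(E_1+E_2)/2$, each entry of the maximum is at most the sum of two of the $Z_i$ plus half the sum of the others.
Thus $\bbP(R_e>t)\le C(1+t)e^{-t/\alpha}$.
With \eqref{hoeffding}, this gives
\[
\bbP\big(\max_e\xi_ee^{R_e}>w\big)\le Cn(1+\log w)w^{-1/\alpha}\qquad(w\ge1).
\]
At $w=M(n\log n)^\alpha$ with $M\ge1$, the right side is at most $C(1+\log M)M^{-1/\alpha}$, which tends to zero as $M\to\infty$.

\paragraph{Part (iii), lower bound.}
Consider a side $\{1,2\}$ whose stem has length $u$ and joins the rest of the tree at $o$.
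Let $z_1$ and $z_2$ be the distances from $o$ to the two leaves.
The prior density is proportional to $e^{-(z_1+z_2-u)/\alpha}$.
Put
\begin{equation}\label{tdef}
t=\alpha\log(s^{-1}n\log n),
\end{equation}
and call the side \emph{remote} if $u\le1$, $z_1,z_2\ge2$ and $z_1+z_2\ge t$.
This has probability at least $cte^{-t/\alpha}\ge cs/n$.
So a remote side exists with probability at least $1-e^{-cs}-o(1)$, and we take the least-labeled one.

Given the allele $a$ at $o$, its leaves have law
\[
\sum_{a'}S_u(a,a')S_{z_1-u}(a',a^{(1)})S_{z_2-u}(a',a^{(2)})\ge c.
\]
Write each of the last two factors as $r$ plus a remainder.
By the Chapman--Kolmogorov equation, only the term containing both remainders depends on $u$.
By \eqref{mixing}, the derivative of the law in $u\in[0,1]$ is therefore at most $Ce^{-t}$ in absolute value.
By \eqref{ratio}, changing $u$ by at most $\ell$ moves $P_\theta$ by at most $C\ell\sqrt ke^{-t}=C\ell s^\alpha/\eps_n$ in total variation.

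Fix $\eta\in(0,1)$, and divide $[0,1]$ into equal cells whose length is within a factor of two of $\eta(\eps_n\wedge1)$.
Condition on everything except the position of $u$ in its cell.
Lemma \ref{lem:lower}(ii) bounds the probability of estimating $u$ to within $(\eps_n\wedge1)/M_n$ by $C/(\eta M_n)+C\eta s^\alpha$.
Let $n\to\infty$, $\eta\to0$ and $s\to\infty$, in that order.

For Remark \ref{rmk:tests}, we have $\eps_n\to\infty$.
Let $s\to\infty$ slowly, move $u$ to zero, and resolve the resulting node differently with a sufficiently short branch.

\subsection{Proof of Theorem \ref{thm:ml}}

Code the alleles as $\pm1$, and parametrize the branches of $T_0$ by $\vt_e=e^{-x_e}\in[0,1]$.
The likelihood is a polynomial, so it attains its supremum on this cube.
Starred quantities belong to an arbitrary maximizer, and unstarred ones to $\theta_0$.

\paragraph{A crude bound on maximizers.}
Round each change probability $(1-\vt_e^*)/2$ up to a multiple of $1/(2nk)$.
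This moves the single-site law by at most $1/k$ in total variation, and multiplies the likelihood by at least $e^{-2}$.
Consider a fixed grid point whose single-site law is at total variation distance $v$ from the truth.
By Markov's inequality for the square root of the likelihood ratio, its likelihood is at least $e^{-2}$ times the true one with probability at most $e^{1-kv^2/2}$.
There are $\exp(O(n\log n))$ grid points.
So with probability tending to one, all maximizers satisfy
\begin{equation}\label{crude}
\max_{i\ne j}|\rho^*_{ij}-\rho_{ij}|\le C\sqrt{n\log n/k}\le Cn^{1/2-\alpha}\sqrt{\log n}.
\end{equation}

\paragraph{Choice of sides.}
Fix $\beta\in(1/2,\alpha/2)$.
Define $t$ by \eqref{tdef}, with $s\to\infty$ so slowly that $s\le\log n$ and $\sqrt ke^{-t}\to0$.
Call a side of size four \emph{special} if it has shape $(((1,2),3),4)$, the external lengths $x_1$ and $x_2$ lie in $[\beta\log n,(\alpha-\beta)\log n]$ and sum to at least $t$, and the other four branches within it have length at most one.
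This has probability at least $c(\log n)e^{-t/\alpha}=cs/n$.
By Lemma \ref{lem:shape}, the number of special sides tends to infinity in probability.

In a special side, let $e$ be the stem of $\{1,2\}$, and let $o$ be its other end.
For $i=1,2$ put $w_i=\vt_i^*\vt_e^*$.
Then $w_i^2=\rho^*_{i3}\rho^*_{i4}/\rho^*_{34}$.
Since $\rho_{34}\ge e^{-3}$ and $\vt_i\ge n^{\beta-\alpha}$, the bound \eqref{crude} gives
\begin{equation}\label{wbound}
w_i\le C\vt_i\le Cn^{-\beta}.
\end{equation}

\paragraph{Contracting the stem.}
Let $m_j\in[-1,1]$ be the conditional mean, under the maximizer, of the allele at $o$ at site $j$, given the leaves other than $1$ and $2$.
Write $\chi_j=a_j^{(1)}a_j^{(2)}$.
The conditional likelihood of leaves $1$ and $2$ at site $j$ is
\begin{equation}\label{conditional}
\tfrac14(1+b_j+\rho^*_{12}\chi_j),\qquad b_j=(w_1a_j^{(1)}+w_2a_j^{(2)})m_j.
\end{equation}
Replace $(\vt_1^*,\vt_2^*,\vt_e^*)$ by $(w_1,w_2,1)$.
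This contracts $e$ and lowers $\rho_{12}^*$ to $w_1w_2$, but changes neither $b_j$ nor the law of the other leaves.
The log-likelihood is concave in $\rho^*_{12}$, and its derivative at zero is
\[
F=\sum_j\chi_j-\sum_jf_j,\qquad f_j=\frac{\chi_jb_j}{1+b_j}.
\]
So if $F\le0$, the replacement gives another maximizer.

We claim that $\sum_jf_j=o(\sqrt k)$ in probability, uniformly over parameters that satisfy \eqref{wbound} and have positive likelihood.
Condition on $\theta_0$ and on the sequences of the other leaves, and first fix the parameters.
The $f_j$ are independent and bounded by $Cn^{-\beta}$.
Expand
\[
b_j/(1+b_j)=g_0+g_1a_j^{(1)}+g_2a_j^{(2)}+g_{12}\chi_j.
\]
The coefficients are finite differences of a smooth function, so $|g_0|\le1$, $|g_i|\le Cw_i$ and $|g_{12}|\le Cw_1w_2$.
The true conditional law also has the form \eqref{conditional}.
Under it, $a_j^{(i)}$ has mean at most $\vt_i$ in absolute value, and $\chi_j$ has mean $\vt_1\vt_2$.
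Hence the mean of $\sum_jf_j$ is $O(k\vt_1\vt_2)=O(ke^{-t})=o(\sqrt k)$.

For uniformity we use the bound of \citet{warren}, in the form given by \citet{goldberg}: $N\ge v$ real polynomials of degree at most $d$ in $v$ variables take at most $(8edN/v)^v$ sign patterns.
The numbers $w_im_j$ are ratios of polynomials of degree $O(n)$ in $2n-3$ parameters, with positive denominators.
Their roundings to multiples of $1/k$ are determined by the signs of $O(k^2)$ such polynomials, and so divide the parameters into $\exp(O(n\log n))$ classes.
Within a class, $\sum_jf_j$ varies by $O(1)$.
Apply Hoeffding's inequality to one member of each class.
With probability tending to one, all deviations from the mean are at most $Cn^{-\beta}\sqrt{kn\log n}=o(\sqrt k)$, which proves the claim.

\paragraph{Conclusion.}
Take any fixed number of special sides.
Given $\theta_0$, their sums $\sum_j\chi_j$ are independent, because each depends only on the changes along two external branches.
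Each has mean $o(\sqrt k)$, so by the central limit theorem it lies below $-\sqrt k$ with probability tending to a positive constant.
Therefore the number of special sides for which $F\le0$ at every maximizer tends to infinity in probability.
Contract their stems one after another.
The result is a maximizer for $T_0$ in which each of these branches can be resolved in three ways without changing the likelihood.

\subsection{Proof of Corollary \ref{cor:infinite}}

Let $\eta_n=C\sqrt{\log n/k}$ with $C$ large.
In the Kingman case, Bernstein's inequality shows that with probability at least $1-n^{-2}$, every pair of leaves has $|\sqrt{\hat p}-\sqrt p|\le\eta_n/2$.
In the uniform case, Hoeffding's inequality does the same for the correlations.
Call a tree \emph{close} if its values of $\sqrt p$, or of $\rho$, are all within $\eta_n$ of the true ones.
Then $\theta_1$ is close with probability at least $1-2n^{-2}$.
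By summability, the posterior mass of close trees tends to one almost surely.
It suffices to show that, almost surely, close trees have the true topology for all large $n$.

\paragraph{Kingman prior.}
Let $\delta'=\min\{\delta/8,1/2\}$.
By the Borel--Cantelli lemma there are almost surely random constants $c'$ and $C'$ with $c'i^{-3-\delta'}\le x_i\le C'i^{-2+\delta'}$ for all $i$.
Then $h_i=O(i^{-1+\delta'})$, uniformly in $n$.
Distinct true values of $\sqrt p$ therefore differ by at least a constant multiple of $n^{-5/2-2\delta'}$, which eventually exceeds $2\eta_n$.
A close tree thus preserves every strict inequality between the true heights of pairs of leaves.
As it has only $n-1$ heights, it has the true ranked topology.

\paragraph{Uniform prior.}
Let $\nu=\max\{1,\alpha\}+\delta/4$.
By Lemmas \ref{lem:refine} and \ref{lem:quartet}(i), it is enough that $n^\nu\min_e\sigma(q_e)$ be almost surely bounded below.

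We use a depth bound of the kind in \citet{essw}.
Let $p_j$ be the supremum over $m$ of the probability that the tree of Lemma \ref{lem:shape}(i) has no leaf within $j$ branches of its top.
Then $p_2\le1/2$ and $p_{j+1}\le p_j^2$, so $p_J\le n^{-4}$ for $J=\lceil\log_2\log_2n\rceil+4$.
Almost surely, for large $n$, every corner of every internal branch $e$ thus has a leaf within $J$ branches of $e$.

Let $\sigma'_e\le\sigma(q_e)$ be the value of $\sigma$ for the quartet that takes from each corner the leaf nearest in number of branches, with ties broken by label.
When leaf $n$ is inserted, $\sigma'_e$ is created or changed only for the $O(2^J)=O(\log n)$ branches within $J+1$ steps of the new node.
Take $b$ with $1/\nu<b<\min\{1,1/\alpha\}$.
Given a topology with the above depth bound, Markov's inequality gives
\[
\bbP(\sigma'_e\le n^{-\nu})\le n^{-\nu b}\,\bbE(X\wedge1)^{-b}\,(1-\alpha b)^{-4J}=n^{-\nu b+o(1)}.
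\]
This remains summable after multiplication by $\log n$.
So, almost surely, every value created or changed at a sufficiently late step $n$ exceeds $n^{-\nu}$.
The finitely many earlier values are positive, which gives the required bound.

\section{Proofs of technical lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:lower}}

If $\theta'$ equals $\theta$ or is one of its $N$ neighbors, then $P_\theta(\hat T=T)\le P_{\theta'}(\hat T=T)+v$.
Average over all such pairs.
For fixed $\theta'$, the $N+1$ events on the right are disjoint, which proves (i).

For (ii), generate the data from one fixed tree of the family, whatever the value of $u$.
This changes the probability by at most $v$, and makes $\hat u$ independent of $u$.

\subsection{Proof of Lemma \ref{lem:refine}}

We use induction on the number of internal branches of $\bar T$, the case of none being trivial.
Choose an internal branch with a side $A$ whose children are single leaves.
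Let $B$ be its other side, and let $z_0=y(A)$.
Delete $A\setminus\{z_0\}$ from both trees to obtain $\bar T_-$ and $T'_-$.
By \eqref{hereditary}, no side containing $A$ has a deleted representative.
So the hypotheses pass to the smaller trees, and every side of $\bar T_-$ is a side of $T'_-$.

Let $o$ be the neighbor of $z_0$ in $T'_-$.
The other two subtrees at $o$ partition $B$.
Each child of $B$ in $\bar T$ is a side of $T'_-$ strictly inside $B$, so it lies in one of these subtrees.
Hence some child $B'$ lies in the subtree that does not contain $y(B)$, and $o$ is the meeting point of the paths between $z_0$, $y(B)$ and $y(B')$.

For each $z\in A\setminus\{z_0\}$, the tree $T'$ displays $z_0z\,|\,y(B)y(B')$.
So $z$ joins $T'_-$ in the interior of the branch from $z_0$ to $o$.
It follows that $A$ is a side of $T'$, and that every side of $\bar T_-$ becomes a side of $T'$ when $z_0$ is replaced by $A$.

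\subsection{Proof of Lemma \ref{lem:quartet}}

(i) If $q$ has topology $12|34$, then
\[
\rho_{12}\rho_{34}-\rho_{13}\rho_{24}=e^{-V(q)}(1-e^{-2x})\ge\sigma(q)/2>4\eta.
\]
The same expression for $\rho'$ is therefore positive.
By the four-point condition, $q'$ has topology $12|34$.

(ii) Primed quantities belong to $q'$.
By symmetry we may take $\xi\ge\xi'$, so that $\eta\le2\xi\delta$.
Suppose the topologies differ.
By (i), $\sigma(q)\le16\xi\delta$, and so
\[
e^{V-U}=\tau(q)/\sigma(q)\ge100\xi/16.
\]
Number the leaves so that $D_1\le D_2\le D_3\le D_4$ in $q$.
The five distances other than $d_{34}$ are at most $D_4+D_2+x$, and this is at most $2U-V$ because $D_2\le D_3$.
For these five pairs,
\[
|\rho'_{ij}/\rho_{ij}-1|\le2\xi\delta e^{2U-V}\le\tfrac13\delta e^U=:\omega.
\]
The assumption on $\tau(q)$ gives $\omega\le(x\wedge1)/300$.
Hence $|d_{ij}-d'_{ij}|\le2\omega$ for the five pairs.

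The quantity $\Sigma=d_{13}+d_{24}-d_{14}-d_{23}$ equals $-2x$, $0$ or $2x$ for the topologies $13|24$, $12|34$ and $14|23$ respectively, and $|\Sigma-\Sigma'|\le8\omega<2x$.
If $\Sigma\ne0$, then $\Sigma'$ has the same sign and the topologies agree.
So $q$ has topology $12|34$, and $x'=|\Sigma'|/2\le4\omega$.

In $q$ we now have
\begin{align*}
D_1&=\tfrac12(d_{12}+d_{13}-d_{23}),\qquad D_2=\tfrac12(d_{12}+d_{23}-d_{13}),\\
D_j+x&=\tfrac12(d_{1j}+d_{2j}-d_{12})\qquad(j=3,4).
\end{align*}
Evaluated in $q'$, each right side changes by at most $3\omega$, and exceeds the pendant length of the corresponding leaf by at most $x'$.
The pendant lengths of $q'$ are therefore at least $D_1-7\omega$, $D_2-7\omega$, $D_3+x-7\omega$ and $D_4+x-7\omega$.
Thus $U'\ge U-23\omega\ge U-1$.
The assumption on $\tau(q')$ gives
\[
100\,\delta e^{U-1}\le x'\le4\omega=\tfrac43\delta e^U,
\]
which is false.

\end{document}
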